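# Game Trees on Which Deep Minimax Search Is Wrong at Every Decision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nau discovered game trees on which minimax search plays more and more randomly as it looks farther ahead. He found them by trying to make won positions look lost and lost positions look won, but the attempt only reduces the player to guessing. We ask whether it can succeed outright. We keep his assumptions of a constant branching factor $b$ and independent evaluation errors.

For every $b\ge2$ we construct one tree in which, *at every position offering both a winning and a losing move, the probability of a correct choice tends to 0 as the search deepens*. This happens for every evaluation function satisfying an explicit condition. Among evaluation functions no worse than guessing, the condition is also necessary for any such tree to exist. For a two-valued function and $b=2$, it says that the error rate lies strictly between 0 and $(3-\sqrt5)/2\approx0.382$.

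The tree contains positions in which every move wins. This is unavoidable if the evaluation function has finitely many values. Suppose instead that the evaluations have a continuous, strictly increasing distribution function and a small enough error rate, and that $b\ge3$. Then *quality of play can be any function of depth of search*. For every sequence $c_1,c_2,\ldots$ in $[0,1]$ there is a tree in which every won position has a losing move, and at each won position the probability of correct play at depth $d$ is $c_d+o(1)$. This tree depends on the error distribution, and the convergence need not be uniform over positions.

## INTRODUCTION

A game-playing program usually searches to some depth, evaluates the positions it finds there, and backs up the evaluations by minimax. Nau [6, 7] proved that this can defeat its own purpose. In his tree $T(r,s)$, every won position has $r$ winning moves and $s$ losing moves. For almost any evaluation function with finitely many values, and all but finitely many of these trees, deep search is in the limit no better than a random choice. Such behavior is called pathological.

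Beal [2] and Pearl [12] found similar behavior in other models. Nau [8] extended it, under conditions on the evaluation function, to all trees of sufficiently large constant branching factor. Schrüfer [13] related its absence to the scarcity of positions with only one winning move. Nau et al. [9] examined the roles of branching, similarity between neighboring positions, and the number of values of the evaluation function. Nguyen and Ramanujan [10] found pathology in Monte-Carlo tree search.

These studies concern the loss of the information in the evaluations. But the recipe by which Nau arrives at his first tree [6] aims at something stronger, namely that good positions should look bad and bad positions good. If this could be arranged throughout a game, deep search would be reliably wrong. We know of no earlier work that settles whether it can.

Two requirements give the question its content. First, the branching factor must be constant. Otherwise minimax responds to the shape of the tree even when the evaluations are pure noise, and its preferences may oscillate with depth [3, 4]. Second, the failure must occur at every decision of a single game, at all large depths. The subtrees that mislead the search contain decisions of their own, and the search must get those wrong too.

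We show that the recipe can be carried out, and we determine for which evaluation functions, among those no worse than guessing. We then show that under suitable conditions any prescribed relation between depth and quality can be imposed on all the decisions of a game at once.

## A MATHEMATICAL MODEL

A *game tree* is an infinite tree in which every node has $b\ge2$ children. The root is at level 0. Max moves at even levels and Min at odd levels. As in [6], every node has a sign, "+" for a forced win for Max and "−" for a forced win for Min.

Call a node *won* if its sign favors the player to move, and *lost* otherwise. The signs must be consistent: a node is won exactly when it has a lost child. Cutting the tree at any level, with the signs there as outcomes, gives an ordinary finite game. The won nodes are Nau's critical nodes.

A won node is a *decision node* if it also has a won child, that is, a losing move. A tree is *unforgiving* if all its won nodes are decision nodes. Every $T(r,s)$ is unforgiving.

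Let $X$ be a real random variable with law $P$. The evaluation of a node $v$ is $X_v$ if $v$ is "+" and $-X_v$ if $v$ is "−", where the $X_v$ are independent copies of $X$. Nau's probability vector $(p(0),\dots,p(n))$ is the case $\Pr[X=i-n/2]=p(i)$. The *error rate* is $\varepsilon=\Pr[X\le0]$. We call $P$ *no worse than guessing* if $\Pr[X\ge t]\ge\Pr[-X\ge t]$ for all $t$.

A search with *horizon* $D$ evaluates the nodes at level $D$, called the frontier, and backs up minimax values $V_D(v)$. The *height* of a node is its distance above the frontier. Write $M(v)$ for the value to the player who moves at $v$, so that $M=V_D$ at Max nodes and $M=-V_D$ at Min nodes. Then $M(v)$ is the largest of the numbers $-M(w)$ over the children $w$ of $v$. On the frontier, $M$ is distributed as $X$ at won nodes and as $-X$ at lost nodes.

A depth $d$ search from a node $v$ at level $l$ uses horizon $l+d$. It moves to a child with the smallest $M$, breaking ties uniformly at random. For won $v$, let $q(v,d)$ be the probability that this move wins. In every tree $q(v,1)\ge1-b\varepsilon$.

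We call a tree *$P$-perverse* if every node has a decision node below it, and
$$\lim_{d\to\infty}q(v,d)=0\quad\text{at every decision node }v .$$

We use the usual reduction to two values. Fix a half-line $J$ of the form $[t,\infty)$ or $(t,\infty)$. A frontier node *looks won* if $M\in J$, and otherwise *looks lost*. A higher node looks won if some child looks lost. By induction, a node looks won exactly when $M\in J$ at even heights, and exactly when $-M\notin J$ at odd heights. So among siblings, one that looks lost is strictly preferred to one that looks won. On the frontier, won and lost nodes look won with the respective probabilities
$$x=\Pr[X\in J],\qquad y=\Pr[-X\in J].$$

Let $g(z)=1-z^b$, let $g^k$ be its $k$th iterate, and let $\xi$ be its fixed point in $(0,1)$. It is known [1, 11] that $g^{2k}(z)$ tends to 0 for $z<\xi$ and to 1 for $z>\xi$. Since $g^2(z)\le bz^2$ and $1-g^2(z)\le b^2(1-z)^2$, the distances from these limits are summable.

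The condition that governs perversity is this:
$$0<\Pr[-X\ge t]<\xi<\Pr[X\ge t]<1\quad\text{for some }t. \tag{1}$$
For $X=\pm1$ with $\varepsilon\le1/2$, it says that $0<\varepsilon<1-\xi$. It holds for every normal $X$ with positive mean, whatever $b$ may be.

## A PERVERSE TREE

A *block* of odd height over a lost node $Z$ is a complete $b$-ary tree of that height with a copy of $Z$ at each leaf. Its levels are alternately won and lost, its root is won, and it has no decision nodes above its leaves. Given integers $k_0,k_1,\ldots\ge0$, build a tree with root $Y_0$ by the rules of Figure 1.

| Node | Status | What lies below it |
|---|---|---|
| $Z_j$ | lost | one $Y_j$ and $b-1$ supports |
| $Y_j$ | won | one $Z_{j+1}$ and $b-1$ decoys |
| a support of $Z_j$ | won | a block of height 3 over $Z_{j+1}$ |
| a decoy of $Y_j$ | won | a block of height $2k_j+1$ over $Z_{j+1}$ |

FIGURE 1. The rules of the construction. The decision nodes are the $Y_j$.

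Let $U_b$ be the tree with $k_j=j$. Let $U_b(k)$ be the tree with all $k_j=k$, which has only finitely many types of node.

**THEOREM 1.** *The tree $U_b$ is $P$-perverse for every $P$ satisfying (1). Moreover, for each such $P$ and each sufficiently large $k$, there are constants $C,c>0$ such that $q(v,d)\le C\exp(-c\,2^{d/4})$ at all decision nodes of $U_b(k)$.*

For example, take $b=2$ and a two-valued evaluation that is wrong once in a thousand times. At every decision in $U_2$, looking one move ahead is correct with probability at least 0.998. Looking far enough ahead is wrong with probability as near 1 as we please.

Intuitively, errors accumulate along the line $Z_j,Y_j,Z_{j+1},\ldots$, where the winner never has a second winning move. The decoys would interrupt this if they looked attractive, but the search needs many plies to reach their leaves. By then the $Z$ nodes almost certainly look won, and the supports keep them so. The decoys, which are built from $Z$ nodes, then look lost.

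*Proof.* Take $J=[t,\infty)$ with $t$ as in (1). Let $z_j(h)$ and $\omega_j(h)$ be the probabilities that $Z_j$ and a decoy of $Y_j$, respectively, look won at height $h$. For $h\ge4$,
$$1-z_j(h)=\bigl[1-z_{j+1}(h-2)\,\omega_j(h-2)^{b-1}\bigr]\,\bigl[g^3(z_{j+1}(h-4))\bigr]^{b-1}. \tag{2}$$

First consider the tree in which the decoys are infinitely tall blocks, and drop the subscripts. Here $\omega(h)$ equals $g^h(x)$ for even $h$ and $g^h(y)$ for odd $h$. By (1), these numbers are positive and $\sum_h(1-\omega(h))<\infty$. Also $z(0)=y>0$, $z(1)=1-x^b>0$, and
$$z(h)\ge z(h-2)\,\omega(h-2)^{b-1}\qquad(h\ge2).$$
Hence $\lambda=\liminf z(h)$ is positive. Since $g^3$ is decreasing, (2) gives
$$1-\lambda\le(1-\lambda)\,[g^3(\lambda)]^{b-1}.$$
As $g^3(\lambda)<1$, it follows that $\lambda=1$. Choose $h_0$ so that $b^3(1-z(h))\le1/2$ for all $h\ge h_0$.

Now return to finite decoys, and put $\Delta_j(h)=b^3(1-z_j(h))$. Since $g^3(1-u)\le b^3u^2$, equation (2) gives
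$$\Delta_j(h)\le\Delta_{j+1}(h-4)^2 .$$
Suppose that $k_i\ge h_0+3$ for all $i\ge j_0$. For $j\ge j_0$, the first $h_0+3$ plies below $Z_j$ are the same as with infinite decoys. Thus $\Delta_j(h)\le1/2$ for $h_0\le h\le h_0+3$. For any $j$, we conclude that
$$\Delta_j(h)\le2^{-2^{i}},\qquad i=\lfloor(h-h_0)/4\rfloor,$$
as soon as $i\ge0$ and $i+j\ge j_0$.

Since $g^{2k_j+1}(1)=0$ and $|g'|\le b$,
$$\omega_j(h)\le b^{2k_j+1}\bigl(1-z_{j+1}(h-2k_j-1)\bigr)\qquad(h\ge 2k_j+1).$$
The choice at $Y_j$ is wrong whenever $Z_{j+1}$ looks won and a decoy looks lost. Therefore
$$q(Y_j,d)\le1-z_{j+1}(d-1)+\omega_j(d-1)\longrightarrow0 .$$
For $U_b$ a suitable $j_0$ always exists. For $U_b(k)$ with $k\ge h_0+3$ we may take $j_0=0$, which gives the uniform bound. ∎

## MORE GENERAL RESULTS

One may ask whether another tree could mislead evaluation functions that $U_b$ does not. The next theorem rules this out, even at a single node.

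**THEOREM 2.** *Suppose that $P$ is no worse than guessing and does not satisfy (1). Then at every decision node of every tree of branching factor $b$, and for every $d\ge1$,*
$$q(v,d)\ge(1-\xi)\,\xi^{b-1}/b .$$

*Proof.* Fix $v$, $d$ and a real number $u$. For a suitable half-line $J$, a child of $v$ looks won exactly when $M\ge u$. Open half-lines are limits of closed ones, so for either kind we have $x\ge y$, and the inequalities $0<y<\xi<x<1$ do not all hold. There are two possibilities.

* Both $x,y\le\xi$, or both $x,y\ge\xi$. By induction, at each height either all nodes look won with probability at most $\xi$, or all do so with probability at least $\xi$.
* Either $x=1$ or $y=0$. By induction, at each height either all won nodes surely look won, or all lost nodes surely look lost.

So for each $u$, either every won child of $v$ has $\Pr[M\ge u]\ge\xi$, or every lost child has $\Pr[M\ge u]\le\xi$. Let $u^*$ be the largest $u$ for which the first alternative holds; it exists by left continuity. Letting $u$ decrease to $u^*$ shows that a lost child has $M\le u^*$ with probability at least $1-\xi$.

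With probability at least $(1-\xi)\xi^{b-1}$, a given lost child thus has $M\le u^*$ while all won children have $M\ge u^*$. A winning move is then among the best, and a winning move is chosen with probability at least $1/b$. ∎

Unlike Nau's trees, $U_b$ has positions in which every move wins. With what Nau calls a finite vocabulary, such positions cannot be dispensed with.

**THEOREM 3.** *If the evaluations take only finitely many values, then no unforgiving tree is $P$-perverse.*

*Proof.* Suppose there are $n+1$ values. Call a won node $v$ *misled* if none of its best children is lost. A lost child $z$ of a misled node has $M(z)>-M(v)$. The best child $v'$ of $z$ is won, and $M(v')=-M(z)<M(v)$.

This descent cannot be repeated $n+1$ times. Fix a won node $v$. For every sufficiently distant horizon and every outcome of the evaluations, some won node at most $2n$ plies below $v$ is therefore not misled. At that node a winning move is chosen with probability at least $1/b$.

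Thus the probabilities of correct play at these finitely many nodes always sum to at least $1/b$. In an unforgiving tree they are all decision nodes. ∎

The descent in this proof can go on forever if the evaluations are real numbers. In that case much more than perversity is possible.

**THEOREM 4.** *For each $b\ge3$ there is an $\varepsilon_b>0$ with the following property. Let $P$ have a continuous distribution function that is strictly increasing on the whole line, and error rate at most $\varepsilon_b$. Let $c_1,c_2,\ldots$ be any numbers in $[0,1]$. Then there is an unforgiving tree of branching factor $b$ in which*
$$\lim_{d\to\infty}\bigl(q(v,d)-c_d\bigr)=0\quad\text{at every won node }v .$$

The hypothesis covers normal errors of any sufficiently small positive variance about a fixed positive mean.

Taking $c_d=0$ gives an unforgiving perverse tree. If two players start from a won node and both search deeply enough, then with probability near 1 they hand the win to each other on every one of the first thousand moves. Taking $c_d$ to be the indicator of the primes gives a game in which search is asymptotically perfect at prime depths and asymptotically always wrong at the others.

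The restriction $b\ge3$ is needed. The only unforgiving binary tree with a won root is $T(1,1)$. If $P$ is no worse than guessing, induction shows that in this tree $M$ is stochastically at least as large at won nodes as at lost nodes of the same height. Hence $q\ge1/2$.

## PROOF OF THEOREM 4

We first build subtrees whose apparent values can be prescribed separately at each horizon, regardless of their true signs. The decisions inside these subtrees do not yet behave as required. We then replace the subtrees by deeper ones, a few at a time, so that the nodes above are barely affected.

Constants in $O(\cdot)$ depend only on $b$, and $\varepsilon_b$ is taken small in terms of them. The *distance* between two laws is the supremum of the difference of their distribution functions. Levels and horizons are always counted from the root of the whole game.

### Scores and pads

Let $\alpha(t)=\Pr[X<t]$. The ratio $\alpha(t)/\alpha(-t)$ is continuous, equals 1 at 0, and tends to infinity. Choose $t_0>0$ with $\alpha(t_0)=b\,\alpha(-t_0)$, and put $a=\alpha(-t_0)\le\varepsilon$. Choose $\rho>0$ so that $\alpha$ varies by at most $a^2$ within distance $\rho$ of each of $t_0$ and $-t_0$.

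The *score* of $v$ at horizon $D$ is
$$\bigl(V_D(v)+(-1)^Dt_0\bigr)/\rho,\quad\text{truncated to }[-1,1].$$
Scores obey the minimax rule, and a strict inequality between scores implies the same inequality between values. A node is *clean* if its score equals its sign $\pm1$, and *reversed* if its score is the opposite of its sign.

On the frontier, the score from the mover's point of view is the truncation of $(M+t_0)/\rho$, whatever the horizon. So for a won frontier node, the probabilities of being unclean and of being reversed are both $a+O(a^2)$. For a lost frontier node, both are $ba+O(a^2)$. Above the frontier, the following rules are immediate.

* A won node is clean if one of its lost children is clean. It is reversed if all its lost children are reversed and all its won children are clean.
* A lost node is clean if all its children are clean. It is reversed if one of them is reversed.

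A *pad* is a copy of $T(b-1,1)$ with a won root. A move to a pad is a losing move, and a clean pad does not affect its parent's score. Let $e(h)$ be the probability that a pad is unclean at height $h$. Since $b-1\ge2$, the rules give
$$e(0)=a+O(a^2),\qquad e(1)=O(a^2),\qquad e(h+2)\le b^2e(h)^2 .$$
Thus $\sum_{h\ge1}e(h)=O(a^2)$.

A *weak pad* is a won node whose children are $b-1$ pads and one copy of $T(b-1,1)$ with a lost root. By the rules, its probabilities of being unclean and of being reversed are both $a+O(a^2)$ at height 0, and both $ba+O(a^2)$ at heights 1 and 2. At height $h\ge3$ it is unclean with probability at most $b\,e(h-2)$, and these probabilities sum to $O(a^2)$.

### Threads

A *thread* is an infinite path of nodes of one sign, starting at any level, each of which has $b-1$ pads as its other children. We may *mark* any set of levels at which the path node is lost. At a marked level, one pad is replaced by a weak pad. A thread without marks is *plain*. Threads are unforgiving.

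**LEMMA 1.** *Let $L$ be a level, at least two below the root of a thread, at which the path node is lost. At horizons $L$ and $L+1$, the probabilities that the root is unclean and that it is reversed are both $2ba+O(a^2)$ if level $L-2$ is marked. Otherwise they are both $ba+O(a^2)$.*

*Proof.* Consider the path node on the frontier, together with the pads and weak pads attached to lost path nodes. If all of these are clean, so is the root. If one of them is reversed, so is the root, provided the pads attached to won path nodes are clean. That proviso is an independent event of probability $1-O(a)$. It therefore suffices to add the individual probabilities, up to $O(a^2)$.

At horizon $L$, the frontier path node contributes $ba$. At horizon $L+1$, it and the $b-1$ pads attached at level $L$ contribute $a$ each. A weak pad attached at level $L-2$ has height 1 or 2, and contributes another $ba$. All other contributions total $O(a^2)$. ∎

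We may therefore choose any collection of the pairs $\{L,L+1\}$ and make them *loud*. At a loud horizon the root is reversed with probability at least $\frac74ba$. At any other horizon it is unclean with probability at most $\frac54ba$. The pairs have $L$ even for a "−" thread and $L$ odd for a "+" thread.

**LEMMA 2.** *As $D\to\infty$ through integers of parity $j$, the law of the score of a plain "+" thread converges in total variation to a law $\mu_j$. The limit does not depend on the starting level, and the rate depends only on the height of the root. The law $\mu_j$ has no atoms in $(-1,1)$, and gives positive mass to every open subinterval of $(-1,1)$.*

*Proof.* For fixed $j$, the law of the score of a path node depends only on its height. The laws at heights $h$ and $h+1$ differ in total variation by at most $(b-1)e(h)$, which is summable. None of them has an atom in $(-1,1)$, because $P$ is continuous.

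With probability bounded away from 0, all the pads are clean. The root then has the score of the frontier path node, which is independent of the pads and falls in any given subinterval with positive probability. ∎

### Prescribing the score

A *formula* is a finite expression built by max and min from threads, each occurrence being a separate copy. It can be realized as a game tree rooted at any even level. Write it with alternating layers of max and min gates, each having one or two arguments. Make each gate a node, and fill its remaining children with pads.

Since $b\ge3$, each gate has a pad, so the tree is unforgiving. Its sign is the formula applied to the signs of the threads. Its score is the formula applied to their scores whenever the finitely many gate pads are clean, and the probability of this tends to 1 with the height.

We use a standard amplification by formulas [5, 14]. Suppose that independent scores each lie in a given upper half-line with probability $\pi$. The maximum of $R$ minima, each of $k$ scores, lies there with probability
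$$1-(1-\pi^k)^R. \tag{3}$$
Given $0<p<p'<1$, choose $\theta\in(p,p')$ and $R=\lceil\theta^{-k}\rceil$. As $k\to\infty$, expression (3) tends to 0 uniformly for $\pi\le p$, and to 1 uniformly for $\pi\ge p'$. By monotonicity the same holds for unequal probabilities on the same side of the gap. Exchanging max and min gives the corresponding statement for lower half-lines.

Call a law *available at parity $j$* if it is a point mass at $\pm1$, or the law of a max-min expression in independent variables of law $\mu_j$.

**LEMMA 3.** *Given a finite set $\mathcal A$ of laws and $\delta>0$, there is an $h$ with the following property. Let $l$ be even, let $\sigma$ be a sign, and for each $D$ let $A_D\in\mathcal A$ be available at the parity of $D$. Then some unforgiving tree rooted at level $l$ has sign $\sigma$, and its score has law within $\delta$ of $A_D$ at every horizon $D\ge l+h$.*

*Proof.* Amplify across the gap between $\frac54ba$ and $\frac74ba$. We obtain two kinds of formula, each behaving as follows with probability as near 1 as desired at each large horizon.

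* The first has sign "−". Its score is $+1$ on any chosen collection of pairs $\{2i,2i+1\}$, and $-1$ elsewhere.
* The second has sign "+". Its score is $-1$ on any chosen collection of pairs $\{2i+1,2i+2\}$, and $+1$ elsewhere.

Let $S$ be a set of horizons in one residue class modulo 4. If the class is even, choose the pairs $\{D,D+1\}$ for the first formula and $\{D+1,D+2\}$ for the second, for all $D\in S$. If it is odd, choose $\{D-1,D\}$ and $\{D-2,D-1\}$. The minimum of the two formulas has score $+1$ on $S$ and $-1$ elsewhere. The maximum of four such minima does the same for an arbitrary set $S$. Call it a *switch* for $S$.

For each parity $j$ and each $A\in\mathcal A$ available at that parity, take a formula $\Phi_{A,j}$ in plain "+" threads whose limiting law is $A$. For a point mass, use instead a switch for all horizons or for none. Let $S_{A,j}$ be the set of $D$ of parity $j$ with $A_D=A$. Form
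$$\Psi=\max_{A,j}\ \min\bigl(\Phi_{A,j},\ \text{a switch for }S_{A,j}\bigr).$$
At a large horizon, with high probability exactly one of the displayed switches has score $+1$ and the rest have score $-1$. Then $\Psi$ has the score of the intended formula.

To give $\Psi$ the sign "−", take its minimum with a formula of the first kind in which all pairs are chosen. To give it the sign "+", take its maximum with such a formula of the second kind. With high probability neither changes the score.

Only the marks depend on the sequence $(A_D)$, and all our estimates are uniform in the marks and in $l$. Thus one $h$ suffices. ∎

**LEMMA 4.** *Given $\delta>0$ and a finite set of continuous distribution functions that increase strictly from 0 to 1 on $[-1,1]$, there is a $\kappa\in(0,1)$ with the following property. For each $F$ in the set and each parity, some available law is within $\delta$ of $F(\cdot/\kappa)$.*

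*Proof.* Choose $-1=u_0<\dots<u_n=1$ so that each $F$ increases by at most $\delta/2$ between consecutive points. Suppose we had independent variables $W_i$ and $C_i$, for $1\le i\le n$, as follows:

* $W_i$ lies in $(\kappa u_{i-1},\kappa u_i)$.
* $C_i<-\kappa$ with probability $F(u_{i-1})/F(u_i)$, and $C_i>\kappa$ otherwise.

Then $\max_i\min(C_i,W_i)$ would have distribution function $F(u_i)$ at $\kappa u_i$ for every $i$, since the product of the ratios telescopes. Its law would be within $\delta/2$ of $F(\cdot/\kappa)$.

It remains to supply these variables up to arbitrarily small errors in probability. Put $\pi=\mu_j((0,1])$, which lies in $(0,1)$. For large $k$, the numbers (3), as $R$ varies, come arbitrarily close to every point of $[0,1]$. This gives expressions $C_i$ that are positive with nearly the required probabilities.

Fix these expressions, for all $F$ and both parities. Since $\mu_j$ has no atom at 0, we can choose $\kappa$ so small that their inputs all avoid $[-\kappa,\kappa]$ with high probability. Finally, $\mu_j$ gives positive mass to $(\kappa u_{i-1},\kappa u_i)$, so amplification supplies $W_i$. ∎

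### Target laws

For $m\ge1$ let $\eta_m=1/(m+1)$. Let $c_d^{(m)}$ be a point of $\{\eta_m,2\eta_m,\dots,1-\eta_m\}$ nearest to $c_d$. Choose even levels $L_1<L_2<\cdots$ with
$$4^{-\eta_m(L_m-m-2)/2}\le\eta_m, \tag{4}$$
and put $\delta_m=\eta_mb^{-L_m}$.

Fix $m$, a horizon $D\ge L_m$, and an unforgiving tree. Give weights to the children of each node at level $l<L_m$. At a lost node, each child has weight $1/b$. At a won node, the winning moves share the weight $c^{(m)}_{D-l}$ equally, and the losing moves share the remainder equally. The weights at a node sum to 1, and each is at most $1-\eta_m$.

Assign the uniform distribution function on $[-1,1]$ to the root, and proceed downward. If a node has distribution function $F$, give its child of weight $\omega$ the distribution function
$$F^{\omega}\ \text{ if Max moves at the node},\qquad 1-(1-F)^{\omega}\ \text{ if Min moves}.$$
If the children have independent scores with these laws, then the parent has its assigned law. Moreover, a child of weight $\omega$ is best with probability $\int F^{1-\omega}\,d(F^\omega)=\omega$, and likewise for Min.

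Only finitely many distribution functions can arise at level $L_m$, over all trees and horizons. Apply Lemma 4 to them with tolerance $\delta_m$. This gives a scale $\kappa_m$ and a finite set $\mathcal A_m$ of available laws. Call $F(\cdot/\kappa_m)$ the *target* of a node with assigned distribution function $F$. For a node $w$ at level $L_m$, choose $A_m(D,w)\in\mathcal A_m$ available at the parity of $D$ and within $\delta_m$ of its target. These choices depend on the tree only down to level $L_m$.

**LEMMA 5.** *Suppose that at horizon $D$, every node $w$ at level $L_m$, with at most one exception, has a score whose law is within $\delta_m$ of $A_m(D,w)$. Then every won node $v$ at a level $l\le m$ satisfies*
$$|q(v,D-l)-c_{D-l}|\le(3b+1)\eta_m .$$

*Proof.* Changing the law at one node by a distance $\delta$ changes the law at any ancestor by at most $\delta$. Replacing all nonexceptional laws at level $L_m$ by their targets therefore costs at most $2\delta_mb^{L_m}=2\eta_m$.

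Next replace the exceptional law by its target. At a fixed argument, the distribution function of an ancestor is an affine function of that of the exceptional node. Its slope is a product of factors along the path between them. The factor is $F^{1-\omega}$ at a Max node and $(1-F)^{1-\omega}$ at a Min node, where $F$ is that node's target and $\omega$ is the weight of its child on the path.

A Max node with target $F$ is followed by a Min node with target $F^\omega\ge F$. Their two factors have product at most
$$\bigl(F(1-F)\bigr)^{\eta_m}\le4^{-\eta_m}.$$
By (4), the slope is at most $\eta_m$ for any ancestor at level at most $m+1$.

Each child of $v$ thus has a law within $3\eta_m$ of its target. Under the targets, which are continuous, the best winning move is strictly better than the best losing move with probability $c^{(m)}_{D-l}$. It is strictly worse with the complementary probability. Changing one child's law by $\delta$ changes either probability by at most $\delta$. Hence $|q(v,D-l)-c^{(m)}_{D-l}|\le3b\eta_m$, and rounding contributes at most $\eta_m$ more. ∎

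### Building the tree

A law $A$ can be imposed on a node $w$ through its descendants at any deeper level $N$. Ask the leftmost descendant to have law $A$. Ask each other descendant to have score $-1$ if its path leaves the leftmost path at a Max node, and $+1$ if it leaves at a Min node. If every request is met to within $\delta b^{-N}$, then $w$ has law within $\delta$ of $A$.

We construct unforgiving trees $T_m$ and increasing horizons $H_m\ge L_m$ with the following property.

$(*_m)$ In $T_m$, at every horizon $D\ge H_m$, every node $w$ at level $L_m$ has a score whose law is within $\delta_m$ of $A_m(D,w)$.

For $T_1$, take any unforgiving tree with a won root down to level $L_1$. Below that level attach trees from Lemma 3 with the appropriate signs.

Given $T_m$, list its nodes at level $L_m$ as $w_1,\dots,w_n$, and put $K_0=H_m$. For $i=1,\dots,n$ in turn, make these choices:

1. Choose an even level $N_i>\max(K_{i-1},L_{m+1})$.
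2. Let $h_i\ge1$ be supplied by Lemma 3 for tolerance $\delta_{m+1}b^{-N_i}$ and the set consisting of $\mathcal A_m$, $\mathcal A_{m+1}$ and the point masses at $\pm1$.
3. Put $K_i=N_i+h_i$.

Set $H_{m+1}=K_n$. These numbers can be chosen first because $h_i$ does not depend on the sequence of laws requested.

Now replace the subtree at every level-$N_i$ descendant of $w_i$ by a tree from Lemma 3 of the same sign. Make the following requests of the new trees.

* At horizons $H_m\le D<H_{m+1}$, they are to impose $A_m(D,w_i)$ on $w_i$.
* At horizons $D\ge H_{m+1}$, they are to impose $A_{m+1}(D,w)$ on their ancestors $w$ at level $L_{m+1}$.

Requests at earlier horizons are immaterial. The tree down to level $L_{m+1}$ is unchanged, so the laws requested are well defined. The resulting tree $T_{m+1}$ is unforgiving, satisfies $(*_{m+1})$, and agrees with $T_m$ down to level $H_m$.

Consider a horizon $H_m\le D<H_{m+1}$ in $T_{m+1}$. If $D\le K_{i-1}$, the search does not reach the changes below $w_i$, and $(*_m)$ still applies to $w_i$. If $D\ge K_i$, the new trees give $w_i$ a law within $\delta_{m+1}\le\delta_m$ of $A_m(D,w_i)$. At most one $i$ falls under neither case. The hypothesis of Lemma 5 therefore holds.

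The trees $T_m$ converge to an unforgiving tree, which agrees with $T_{m+1}$ down to level $H_{m+1}$. In this tree, a won node $v$ at level $l$ satisfies
$$|q(v,d)-c_d|\le\frac{3b+1}{m+1}\qquad\text{whenever } m\ge l \text{ and } H_m\le l+d<H_{m+1}.$$
Letting $d\to\infty$ proves Theorem 4. ∎

## DISCUSSION

Random play is not the limit of what lookahead can do to a good evaluation function. Our trees have a uniform shape, and the errors are independent and treat the two players alike. The arrangement of wins and losses alone is enough to turn rare errors into a nearly certain preference for losing moves.

The size of the vocabulary plays an unexpected part. Experiments suggest that coarse evaluations encourage pathology and fine ones relieve it [6, 9]. Theorems 3 and 4 show that for the worst unforgiving games the comparison goes the other way: a finite vocabulary prevents total failure, and a continuous one permits it. The experiments concern particular families of games, so there is no conflict. But under the hypotheses of Theorem 4, any general guarantee that deeper search helps, or even that it is no worse than guessing, must use some further property of the game.

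The trees constructed here are artificial, and we make no claim that chess or checkers contains anything like them. Theorem 1 does give finitely many types of position and uniform convergence. In Theorem 4 the tree depends on the error distribution, and the depth needed may grow very quickly with the level of the position. We do not know whether an unforgiving tree can be perverse uniformly over its positions, or how far the bound on the error rate in Theorem 4 can be relaxed.
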